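# AN EXTRAPOLATED NEWTON ALGORITHM FOR LINEAR OPTIMIZATION WITH THE SELF-REGULAR ITERATION BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-update primal–dual interior point methods that use the classical Newton direction have an $\mathcal O(nL)$ iteration bound, where $L$ is the logarithm of the required reduction of the duality gap. Self-regular and hybrid algorithms lower this to $\mathcal O(\sqrt n\,L\log n)$ by changing the Newton system. We show that the system need not be changed. Given a feasible start in a fixed wide neighbourhood, it suffices to replace each classical step that is too short by a fixed step along twice the current Newton direction minus the previous one. The resulting algorithm solves one classical system per iteration and stops within $\mathcal O(\sqrt n\,L\log n)$ iterations.

The same extrapolation gives $\mathcal O(\sqrt n\,L\log n+L^2)$ iterations for the primal–dual affine scaling direction. It gives $\mathcal O(nL\log n)$ for the infeasible Newton direction, from the usual starting point that dominates an optimal solution. For semidefinite optimization with a feasible start in a wide neighbourhood, a periodically restarted variant attains $\mathcal O(\sqrt n\,L\log n)$ with the Nesterov–Todd direction and with both HKM directions.

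## 1. Introduction

Among the interior point methods (IPMs) that grew out of Karmarkar's work [6], practice favours those that aim at a large reduction of the duality gap and move in a wide neighbourhood of the central path. For linear optimization (LO) with $n$ variables, the classical algorithm of this kind [7, 18] has an $\mathcal O(nL)$ iteration bound, where $L=\log((x^0)^Ts^0/\epsilon)$. Small-update methods need only $\mathcal O(\sqrt nL)$ iterations.

The known ways of narrowing this gap all require other linear systems. Hung and Ye [5] use high-order corrections. Peng *et al.* [13] obtain $\mathcal O(\sqrt n\,L\log n)$ with self-regular (SR) right-hand sides. Ai and Zhang [1] obtain $\mathcal O(\sqrt nL)$ by treating the positive and negative parts of the right-hand side separately. Salahi [15] comes closest to the classical method. His hybrid algorithm keeps the SR bound while using the Newton direction at sufficiently central iterates, and it takes an SR step at the others.

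This raises the question of whether the SR steps can be dropped altogether. We prove that they can, provided that one earlier direction is remembered. To our knowledge, no published bound below $\mathcal O(nL)$ was available for a method that computes only classical large-update Newton directions. The table compares our bounds with the classical ones for the same directions. The update and neighbourhood parameters are regarded as constants.

| Direction | Starting point | Classical bound | This paper |
|---|---|---|---|
| Large-update Newton | feasible, wide neighbourhood | $nL$ [7, 18] | $\sqrt n\,L\log n$ |
| Affine scaling | feasible, wide neighbourhood | $nL^2$ [10] | $\sqrt n\,L\log n+L^2$ |
| Infeasible Newton | dominates an optimal pair | $n^2L$ [18, 19] | $nL\log n$ |
| Semidefinite, Nesterov–Todd | feasible, wide neighbourhood | $nL$ [11] | $\sqrt n\,L\log n$ |
| Semidefinite, HKM | feasible, wide neighbourhood | $n^{3/2}L$ [11] | $\sqrt n\,L\log n$ |

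The last two rows use a restarted variant. We do not improve the $\mathcal O(\sqrt nL)$ bound that is available with other directions, and we prove no new bound for the classical algorithm without memory.

We consider the primal problem

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

in which $A\in R^{m\times n}$ has full row rank, together with its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Since $s$ determines $y$, we write a feasible point as $z=(x,s)$. Put

$$\mu_g(z)=\frac{x^Ts}{n},\qquad \rho(z)=\min_i\frac{x_is_i}{\mu_g(z)}.$$

The wide, or negative infinity norm, neighbourhood of the central path is

$$\mathcal W(\gamma)=\{z>0 : z\text{ is feasible and }\rho(z)\ge\gamma\}.$$

The classical Newton direction $\Delta(z)=(\Delta x,\Delta s)$ with target $\beta\mu_g$ is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\beta\mu_g(z)\mathbf 1-xs.\tag{1.1}$$

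The update is large when $\beta$ is bounded away from one. We study the iteration

$$z^{k+1}=z^k+\alpha\,(2\Delta^k-\Delta^{k-1}),\qquad \Delta^k=\Delta(z^k),\quad \Delta^{-1}=\Delta^0.\tag{1.2}$$

The extrapolation helps for the following reason. A plain step multiplies a variable by $1+a$, where $|a|$ can be of order $\alpha\sqrt n$. Its logarithm thus falls short of the first-order prediction by about $a^2/2$. Centring restores only an amount of order $\alpha$, which leads to $\alpha\approx1/n$. In (1.2) the quadratic term changes sign, at the cost of a term in the squared difference of successive values of $a$. We show that, summed over time, the gain essentially covers this cost for each variable separately.

The rule (1.2) goes back to Popov [14] and is known in game theory as the optimistic step. The idea of controlling first differences through high-order smoothness and Fourier analysis is due to Daskalakis, Fishelson and Golowich [2], who used it for regret bounds. Our version uses a complex step size and the maximally flat filter of Herrmann [4], and it loses a single factor $\log n$. Momentum with one linear system per iteration has also been used to accelerate Newton's method in smooth convex minimization [3].

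Section 2 proves the basic inequality for (1.2). Section 3 states the algorithm, and Section 4 derives its iteration bound. Sections 5 and 6 treat infeasible starting points and semidefinite optimization. Four technical proofs are placed in an appendix.

### 1.1. Conventions

- Products, quotients and square roots of vectors are taken componentwise, and $\mathbf 1$ is the all-one vector.
- $R^N_{++}$ is the positive orthant. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.
- We assume that $n\ge2$, $L\ge1$ and $0<\gamma\le1/2$.
- We set $\ell=4+\lceil\log_2n\rceil$, so that $\ell\ge5$ and $8^{4-\ell}\le n^{-3}$.

## 2. Extrapolated sequences

In this section $\Delta$ is a general vector field in $N$ variables.

**DEFINITION 1.** For $z\in R^N_{++}$, let $D(z)=\{z'\in\mathbb C^N:\|z'/z-\mathbf 1\|_\infty\le1/4\}$. The field $\Delta$ is *$\Lambda$-bounded at $z$* if it is holomorphic on an open set containing $D(z)$, is real at real points, and satisfies

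$$\|\Delta(z')/z\|_\infty\le\Lambda\qquad\text{for all }z'\in D(z).$$

Let $z^0,\dots,z^{K+1}$ be generated by (1.2) with $\alpha>0$. Throughout the section we assume that

$$z^0,\dots,z^K>0,\qquad \Delta\text{ is }\Lambda\text{-bounded at each of these points},\qquad \kappa:=\alpha\Lambda\le\frac{2^{-12}}{\ell}.\tag{2.1}$$

**LEMMA 2.1.** *For $0\le k\le K$,*

$$\Big\|\frac{\alpha\Delta^k}{z^k}\Big\|_\infty\le\kappa,\qquad \Big\|\frac{\alpha\Delta^{k-1}}{z^k}\Big\|_\infty\le\kappa,\qquad \Big\|\frac{z^{k+1}}{z^k}-\mathbf 1\Big\|_\infty\le3\kappa,\qquad \Big\|\frac{z^k}{z^{k+1}}-\mathbf 1\Big\|_\infty\le4\kappa.$$

*In particular, $z^{k+1}>0$ and $z^k\in D(z^{k+1})$.*

**PROOF.** The first bound follows from Definition 1, and the last two follow from the first two. For $k=0$ the second bound coincides with the first. For $k\ge1$, induction gives $z^{k-1}\in D(z^k)$, so Definition 1 applies again. □

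Fix a coordinate $i$ and write

$$\zeta_k=z_i^k,\qquad a_k=\frac{\alpha\Delta_i^k}{\zeta_k},\qquad \hat\zeta_k=\zeta_k-\alpha\Delta_i^{k-1}.$$

The next lemma exhibits the change of sign mentioned in the introduction.

**LEMMA 2.2.** *For $1\le k\le K$,*

$$\log\frac{\hat\zeta_{k+1}}{\hat\zeta_k}\ge a_k+\frac14a_{k-1}^2-2(a_k-a_{k-1})^2.$$

**PROOF.** Let $a'=\alpha\Delta_i^{k-1}/\zeta_k$. By (1.2),

$$\hat\zeta_k=\zeta_k(1-a'),\qquad \hat\zeta_{k+1}=\zeta_k(1+a_k-a').$$

For $|u|\le1/2$ we have $\log(1+u)\ge u-u^2$ and $-\log(1-u)\ge u+u^2/3$. Hence

$$\log\frac{\hat\zeta_{k+1}}{\hat\zeta_k}\ge a_k+\frac13(a')^2-(a_k-a')^2.$$

Since $a'=a_{k-1}\zeta_{k-1}/\zeta_k$, Lemma 2.1 gives $|a'-a_{k-1}|\le|a_{k-1}|/100$. Thus $(a')^2/3\ge0.32\,a_{k-1}^2$ and $(a_k-a')^2\le2(a_k-a_{k-1})^2+0.01\,a_{k-1}^2$. □

To control the last term in Lemma 2.2, we first show that $a_k$ is almost a polynomial in $k$ on windows of length proportional to $\ell$.

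**LEMMA 2.3.** *For each $0\le j\le K$ there is a real polynomial $\pi$ of degree less than $2\ell$ such that*

$$|a_k-\pi(k)|\le3\kappa\,4^{-\ell}\qquad\text{for }\ j+2\ell\le k\le\min\{K,\ j+130\ell\}.$$

**PROOF.** See Appendix A. □

This yields a discrete inequality of Bernstein type.

**LEMMA 2.4.** *For $0\le j\le K$,*

$$\sum_{k=j+1}^K(a_k-a_{k-1})^2\le\frac18\sum_{k=j}^Ka_k^2+520\,\ell\kappa^2+(K-j)\frac{\kappa^2}{n^3}.$$

**PROOF.** See Appendix A. □

We can now show that the logarithm of each variable keeps up with its first-order prediction. The loss per step is of order $\kappa^2/n^3$, whereas a plain step may lose about $\kappa^2/2$.

**THEOREM 2.5.** *Under* (2.1)*, for every coordinate and every $0\le j\le K$,*

$$\log\frac{\zeta_{K+1}}{\zeta_j}\ge\sum_{k=j}^Ka_k-7\kappa-2(K-j)\frac{\kappa^2}{n^3}.$$

**PROOF.** Sum Lemma 2.2 over $k=j+1,\dots,K$ and apply Lemma 2.4. All the squares $a_k^2$ cancel except the last, so

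$$\log\frac{\hat\zeta_{K+1}}{\hat\zeta_{j+1}}\ge\sum_{k=j+1}^Ka_k-\frac{a_K^2}{4}-1040\,\ell\kappa^2-2(K-j)\frac{\kappa^2}{n^3}.$$

By (2.1), $a_K^2/4+1040\,\ell\kappa^2\le\kappa$. By Lemma 2.1,

$$\hat\zeta_{K+1}\le e^{2\kappa}\zeta_{K+1},\qquad \hat\zeta_{j+1}\ge(1-2\kappa)\zeta_j\ge e^{-3\kappa}\zeta_j,\qquad a_j\le\kappa.$$

Combining these estimates proves the theorem. □

## 3. The Newton direction and the algorithm

To apply Theorem 2.5 we need System (1.1) at complex points. There $\mu_g$ is still defined as $x^Ts/n$, without conjugation.

**LEMMA 3.1.** *Let $z=(x,s)>0$, $(x',s')\in D(z)$ and $g\in\mathbb C^n$. The system*

$$Ah_x=0,\qquad A^Th_y+h_s=0,\qquad s'h_x+x'h_s=g$$

*has a unique solution. The vectors $d_x=\sqrt{s/x}\,h_x$ and $d_s=\sqrt{x/s}\,h_s$ both have norm at most $\frac85\|g/\sqrt{xs}\|$.*

**PROOF.** Consider any solution. Since $A$ is real, $d_x$ and $d_s$ are orthogonal in the Hermitian inner product. Thus $d=d_x+d_s$ satisfies $\|d\|^2=\|d_x\|^2+\|d_s\|^2$. The third equation reads

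$$d+(s'/s-\mathbf 1)d_x+(x'/x-\mathbf 1)d_s=g/\sqrt{xs}.$$

Therefore $(1-\sqrt2/4)\|d\|\le\|g/\sqrt{xs}\|$, which implies the bound. Taking $g=0$ and using the rank of $A$ shows that this square system is nonsingular. □

**COROLLARY 3.2.** *The Newton direction* (1.1)*, with $0\le\beta<1$, is $(8\sqrt n/\gamma)$-bounded at every point of $\mathcal W(\gamma/2)$.*

**PROOF.** By Lemma 3.1 and Cramer's rule, $\Delta$ is a real rational map with no pole in $D(z)$. Write $\mu=\mu_g(z)$ and $\sigma=\sqrt{\gamma\mu/2}$, so that $\sqrt{x_is_i}\ge\sigma$. For $z'\in D(z)$, the right-hand side $g=\beta\mu_g(z')\mathbf 1-x's'$ satisfies

$$\Big\|\frac g{\sqrt{xs}}\Big\|\le\frac{25}{16}\Big(\frac{\mu\sqrt n}{\sigma}+\sqrt{n\mu}\Big)\le\frac{25}{16}\cdot\frac{3\sigma\sqrt n}{\gamma}.\tag{3.1}$$

Hence $\|d_x\|,\|d_s\|\le7.5\,\sigma\sqrt n/\gamma$. Finally, $\Delta x/x=d_x/\sqrt{xs}$ and $\Delta s/s=d_s/\sqrt{xs}$. □

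From now on we write $\mu_k=\mu_g(z^k)$.

**LEMMA 3.3.** *Let $z^0$ be strictly feasible and let $\delta=\alpha(1-\beta)\le1/4$. As long as* (1.2) *is defined, its iterates satisfy the equality constraints of* (P) *and* (D)*, and*

$$1-\delta\le\frac{\mu_{k+1}}{\mu_k}\le1-\delta+2\delta^2\le1-\frac\delta2.$$

**PROOF.** The equality constraints are preserved because they are linear. On the affine space that they define, $x^Ts=c^Tx-b^Ty$ is an affine function. By (1.1), its derivative along $\Delta^k$ is $-(1-\beta)n\mu_k$. So

$$\mu_{k+1}=\mu_k-\delta(2\mu_k-\mu_{k-1}),\qquad \mu_{-1}=\mu_0.\tag{3.2}$$

If $1\le\mu_{k-1}/\mu_k\le1+2\delta$, then (3.2) gives the stated bounds. These in turn imply $1\le\mu_k/\mu_{k+1}\le1+2\delta$, and the lemma follows by induction. □

Our default step size is

$$\alpha_0=\frac{\gamma}{2^{15}\,\ell\sqrt n}.$$

As in [15], the algorithm chooses between two kinds of step. Here both come from the same linear system.

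- **Long step.** If a Newton step of size at least $\alpha_0$ ends in $\mathcal W(\gamma)$, the longest such step is taken and the stored direction is discarded.
- **Extrapolated step.** Otherwise one step of (1.2) is taken.

---

**Extrapolated Newton algorithm**

**Input:**
  parameters $0<\gamma\le1/2$ and $10^{-3}n^{-1/2}\le\beta<1$;
  an accuracy $\epsilon>0$;
  a point $z=z^0\in\mathcal W(\gamma)$.

**begin**
  Set $\Delta^-$ to empty.
  **while** $x^Ts>\epsilon$ **do**
    Solve (1.1) for $\Delta=\Delta(z)$.
    Let $T=\{t\in[\alpha_0,1]: z+t\Delta\in\mathcal W(\gamma)\}$.
    **if** $T\neq\emptyset$ **then**
      set $z=z+(\max T)\Delta$ and set $\Delta^-$ to empty;
    **else**
      if $\Delta^-$ is empty, set $\Delta^-=\Delta$;
      set $z=z+\alpha_0(2\Delta-\Delta^-)$, and then $\Delta^-=\Delta$.
  **end**
**end**

---

**REMARK 2.** The set $T$ is described by linear and quadratic inequalities in $t$. It is closed because $\mu_g(z+t\Delta)\ge\beta\mu_g(z)>0$. The algorithm reproduces the classical long-step method [18, Chapter 5] with constant $\beta$ until that method would take a step shorter than $\alpha_0$.

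**REMARK 3.** By [15, Lemma 3.3], the SR neighbourhood $\mathcal N(n,\tau)$ of that paper lies in $\mathcal W(e^{-2}/\tau)$. Every starting point allowed there is therefore allowed here, with $\gamma=e^{-2}/\tau$.

## 4. Iteration bound

Extrapolated steps are taken without any test of positivity or centrality, so we must show that they cannot drift out of the neighbourhood. In this section $0<\alpha\le\alpha_0$ and $\kappa=8\alpha\sqrt n/\gamma$. Thus $\kappa\le2^{-12}/\ell$ and $16\kappa<10^{-3}$.

**LEMMA 4.1.** *Let $0\le\beta<1$ and $z^0\in\mathcal W(\gamma)$. Suppose that the iterates $z^0,\dots,z^K$ of* (1.2) *lie in $\mathcal W(\gamma/2)$. Then $z^{K+1}$ is strictly feasible and*

$$\log\frac{\rho(z^{K+1})}{\gamma}\ge-16\kappa-K\max\Big\{0,\ \frac{65\alpha^2}{\gamma^2}-\frac{\alpha\beta}{2\gamma}\Big\}.$$

**PROOF.** By Corollary 3.2, assumption (2.1) holds. Strict feasibility follows from Lemmas 2.1 and 3.3.

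Fix $i$ and put $\rho_k=x_i^ks_i^k/\mu_k$. The third equation of (1.1) gives

$$\frac{\alpha\Delta x_i^k}{x_i^k}+\frac{\alpha\Delta s_i^k}{s_i^k}=\alpha\Big(\frac\beta{\rho_k}-1\Big).\tag{4.1}$$

Lemma 3.3 gives $\log(\mu_{k+1}/\mu_k)\le-\alpha(1-\beta)+2\alpha^2$. Apply Theorem 2.5 to $x_i$ and to $s_i$, and add the results. Since $2\alpha^2+4\kappa^2/n^3\le65\alpha^2/\gamma^2$, we obtain, for every $j\le K$,

$$\log\frac{\rho_{K+1}}{\rho_j}\ge\sum_{k=j}^K\Big[\alpha\beta\Big(\frac1{\rho_k}-1\Big)-\frac{65\alpha^2}{\gamma^2}\Big]-14\kappa.$$

Take the largest $j\le K$ with $\rho_j\ge\gamma$. It exists because $\rho_0\ge\gamma$. The term with $k=j$ is at least $-\alpha-65\alpha^2/\gamma^2\ge-2\kappa$. In each later term, $1/\rho_k-1\ge1/\gamma-1\ge1/(2\gamma)$. There are at most $K$ later terms, and $i$ was arbitrary. □

**THEOREM 4.2.** *Let $10^{-3}n^{-1/2}\le\beta<1$, $0<\alpha\le\alpha_0$ and $z^0\in\mathcal W(\gamma)$. Then the sequence* (1.2) *is defined for all $k$ and never leaves $\mathcal W(0.999\gamma)$.*

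**PROOF.** We have $130\alpha/\gamma\le130/(2^{15}\cdot5\sqrt n)\le\beta$. So the maximum in Lemma 4.1 is zero. Since $e^{-16\kappa}\ge0.999$, the result follows by induction on $K$. □

Our main result follows.

**THEOREM 4.3.** *Let $z^0\in\mathcal W(\gamma)$ and $10^{-3}n^{-1/2}\le\beta<1$. The extrapolated Newton algorithm keeps all its iterates in $\mathcal W(0.999\gamma)$ and solves one system* (1.1) *per iteration. It reaches $x^Ts\le\epsilon$ in at most*

$$\Big\lceil\frac{2^{16}\,\ell\sqrt n}{\gamma(1-\beta)}\,\log\frac{(x^0)^Ts^0}{\epsilon}\Big\rceil$$

*iterations. For fixed $\gamma$, and $\beta$ bounded away from one, this is $\mathcal O(\sqrt n\,L\log n)$.*

**PROOF.** Each maximal run of extrapolated steps begins at a point of $\mathcal W(\gamma)$ with no stored direction. It is therefore an initial segment of a sequence (1.2), and Theorem 4.2 applies to it.

By Lemma 3.3, an extrapolated step multiplies the gap by at most $1-\alpha_0(1-\beta)/2$. A long step of size $t\ge\alpha_0$ multiplies it by $1-t(1-\beta)$. Hence $\lceil2L/(\alpha_0(1-\beta))\rceil$ iterations suffice. □

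The case $\beta=0$ is the primal–dual affine scaling direction, which has no centring component. Monteiro, Adler and Resende [10] proved an $\mathcal O(nL^2)$ bound for it, and improved this by computing higher derivatives of the trajectory. Extrapolation gives an improvement without those derivatives.

**COROLLARY 4.4.** *Let $\beta=0$, $z^0\in\mathcal W(\gamma)$ and $\alpha=\min\{\alpha_0,\gamma^2/(260L)\}$. Then* (1.2) *reaches $x^Ts\le\epsilon$ within $\lceil2L/\alpha\rceil$ iterations, all of which lie in $\mathcal W(\gamma/2)$. For fixed $\gamma$, this number is $\mathcal O(\sqrt n\,L\log n+L^2)$.*

**PROOF.** For $K\le2L/\alpha$, the right-hand side in Lemma 4.1 is at least $-16\kappa-1/2>-\log2$. Induction keeps the iterates in $\mathcal W(\gamma/2)$, and Lemma 3.3 gives the reduction of the gap. □

**REMARK 4.** A fixed step size in (1.2) cannot exceed $\alpha_0$ by more than a factor of order $\log n$, for fixed $\beta$ and $\gamma$. To see this, let $\ker A$ be spanned by $e_1+\mathbf 1/\sqrt n$, where $e_1$ is the first unit vector. Take $b=A\mathbf 1$ and $c=x=s=\mathbf 1$. Then $\Delta x_1=-(1-\beta)(1+\sqrt n)/2$, so the first step stays positive only if $\alpha<2/((1-\beta)(1+\sqrt n))$.

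## 5. Infeasible starting points

The classical long-step infeasible algorithm has an $\mathcal O(n^2L)$ bound [18, 19]. An SR direction gives $\mathcal O(n^{3/2}L\log n)$ [16], and $\mathcal O(nL)$ is known for a predictor–corrector method in a narrow neighbourhood [9]. We come within a logarithm of the last bound, using the classical direction in the wide neighbourhood.

We make the usual assumption that there is an optimal pair $(x^*,s^*)$ and that

$$x^0=s^0=\omega\mathbf 1,\qquad y^0=0,\qquad \omega\ge\|(x^*,s^*)\|_\infty,\qquad \omega>0.\tag{5.1}$$

Let $r_b=Ax^0-b$ and $r_c=s^0-c$. We use the variables $z=(x,s,\nu)$, with $\nu_0=1$, subject to

$$Ax-b=\nu r_b,\qquad A^Ty+s-c=\nu r_c.\tag{5.2}$$

The classical infeasible Newton direction $\Delta(z)=(\Delta x,\Delta s,\Delta\nu)$ is given by $\Delta\nu=-\nu$ and

$$A\Delta x=-\nu r_b,\qquad A^T\Delta y+\Delta s=-\nu r_c,\qquad s\Delta x+x\Delta s=\beta\mu_g\mathbf 1-xs.\tag{5.3}$$

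Iteration (1.2) preserves (5.2). Let $\mathcal G$ be the set of all $z>0$ that satisfy (5.2) for some $y$, together with

$$\nu\le1,\qquad \rho(z)\ge\gamma/2,\qquad \nu\omega^2\le2\mu_g(z).$$

**LEMMA 5.1.** *Let $z\in\mathcal G$ and $\Lambda=30n/\gamma$. Then $\Delta$ is $\Lambda$-bounded at $z$. Moreover,*

$$|\Delta x(z')^T\Delta s(z'')|\le\Lambda^2\mu_g(z)/4\qquad\text{for all }z',z''\in D(z).$$

**PROOF.** See Appendix A. □

**THEOREM 5.2.** *Fix $\beta\in(0,1)$ and $\gamma$, and assume* (5.1)*. There is $c_1>0$, depending only on $\beta$ and $\gamma$, with the following property. Iteration* (1.2)*, with the direction* (5.3) *and $\alpha=c_1/(n\ell)$, stays in $\mathcal G$. After $\mathcal O(nL\log n)$ iterations, $x^Ts\le\epsilon$ and both residuals have been multiplied by a factor $\nu\le e^{-L}$.*

**PROOF.** Put $\kappa=30\alpha n/\gamma$, and take $c_1$ so small that $\kappa\le2^{-12}/\ell$. In the estimates below, implied constants depend only on $\gamma$. Note that $\alpha\le\kappa$ and $\kappa^2/n=\mathcal O(\alpha\kappa)$.

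Clearly $z^0\in\mathcal G$. Suppose that $z^0,\dots,z^K\in\mathcal G$, so that (2.1) holds and $z^{K+1}>0$. The sequence $\nu_k$ obeys the recurrence (3.2) with $\delta=\alpha$. Therefore

$$\log\nu_{K+1}\le-(K+1)(\alpha-2\alpha^2).\tag{5.4}$$

To follow the gap, let $\hat\mu_k=\mu_g(z^k-\alpha\Delta^{k-1})$. Expanding the product and using (5.3), we find

$$\hat\mu_{k+1}-\hat\mu_k=-\alpha(1-\beta)\mu_k+\frac{\alpha^2}{n}\Big[(\Delta x^k)^T\Delta s^k-(\Delta x^k)^T\Delta s^{k-1}-(\Delta x^{k-1})^T\Delta s^k\Big].$$

By Lemmas 2.1 and 5.1, the last term is $\mathcal O(\alpha\kappa\mu_k)$. Lemma 2.1 also gives $\hat\mu_k/\mu_k=1+\mathcal O(\kappa)$ for $k\le K+1$. Hence $\log(\hat\mu_{k+1}/\hat\mu_k)=-\alpha(1-\beta)+\mathcal O(\alpha\kappa)$. Summing from any $j\le K$ gives

$$\log\frac{\mu_{K+1}}{\mu_j}=-(K+1-j)\,\alpha\,\big(1-\beta+\mathcal O(\kappa)\big)+\mathcal O(\kappa).\tag{5.5}$$

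Fix $i$ and define $\rho_k$ as in Lemma 4.1. Equation (4.1) still holds, so Theorem 2.5 and (5.5) yield

$$\log\frac{\rho_{K+1}}{\rho_j}\ge\alpha\sum_{k=j}^K\Big[\beta\Big(\frac1{\rho_k}-1\Big)-\mathcal O(\kappa)\Big]-\mathcal O(\kappa).$$

Choose the largest $j\le K$ with $\rho_j\ge\gamma$. For $k>j$ the bracket is at least $\beta-\mathcal O(\kappa)$, which is nonnegative when $c_1$ is small. The term $k=j$ contributes at least $-\mathcal O(\kappa)$. Thus $\rho_{K+1}\ge\gamma e^{-\mathcal O(\kappa)}\ge\gamma/2$ for small $c_1$.

Next use $\mu_0=\omega^2$, (5.4), and (5.5) with $j=0$. For small $c_1$,

$$\log\frac{\nu_{K+1}\omega^2}{\mu_{K+1}}\le-(K+1)\,\alpha\,(\beta-\mathcal O(\kappa))+\mathcal O(\kappa)\le\log2.$$

So $z^{K+1}\in\mathcal G$, and the induction is complete. Finally, for small $c_1$, (5.4) and (5.5) give $\nu_k\le e^{-k\alpha/2}$ and $\mu_k\le2\mu_0e^{-k\alpha(1-\beta)/2}$. These inequalities imply the iteration bound. □

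## 6. Semidefinite optimization

Now let $Z=(X,S)$ be a strictly feasible primal–dual pair of symmetric $n\times n$ matrices. Feasible primal directions form a subspace $\mathcal L$, and feasible dual directions form $\mathcal L^\perp$. Put $\mu_g(Z)=\operatorname{tr}(XS)/n$ and $\rho(Z)=\lambda_{\min}(XS)/\mu_g(Z)$, and define $\mathcal W(\gamma)$ as before.

The three standard Newton directions solve

$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+\mathcal E_Z\Delta S=\beta\mu_g(Z)S^{-1}-X,\tag{6.1}$$

with the following choices of the operator $\mathcal E_Z$.

- **Nesterov–Todd:** $\mathcal E_ZH=WHW$, where $W\succ0$ and $WSW=X$.
- **HKM:** $\mathcal E_ZH=(XHS^{-1}+S^{-1}HX)/2$.
- **Dual HKM:** $\mathcal E_Z^{-1}H=(SHX^{-1}+X^{-1}HS)/2$.

The long-step bounds of Monteiro and Zhang [11] are $\mathcal O(nL)$ for the first direction and $\mathcal O(n^{3/2}L)$ for the other two. With a modified right-hand side, Li and Terlaky [8] reach $\mathcal O(\sqrt nL)$ for the Nesterov–Todd scaling. Their bound for other scalings contains an additional condition number.

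We treat all three directions alike, using the two-term recurrence

$$Z^{k+1}=\begin{cases}Z^k+\eta\Delta^k&\text{if }J\text{ divides }k,\\ Z^k+\eta(\Delta^k-\Delta^{k-1})&\text{otherwise.}\end{cases}\tag{6.2}$$

Within a cycle of $J$ steps that starts at $\hat Z$, this says $Z^{k+1}=\hat Z+\eta\Delta(Z^k)$. It therefore approximates an implicit Euler step by fixed-point iteration, as in Nemirovski's prox-method [12].

All three directions, and the quantities $\mu_g$ and $\rho$, are invariant under the change of coordinates $X\mapsto GXG^T$, $S\mapsto G^{-T}SG^{-1}$. At any one point we may thus assume that $X=S=V=\operatorname{diag}(v)$. Then

$$(\mathcal E_ZH)_{ij}=e_{ij}H_{ij},\qquad e_{ij}=\Big(\frac{v_i^2+v_j^2}{2v_iv_j}\Big)^{q},\tag{6.3}$$

where $q=0,1,-1$, respectively. Define the norm

$$|(U,T)|_Z=\max\big\{\|X^{-1/2}UX^{-1/2}\|,\ \|S^{-1/2}TS^{-1/2}\|\big\}.$$

**LEMMA 6.1.** *Let $\hat Z\in\mathcal W(\gamma)$, and let $\mathcal B$ be the set of feasible $Z$ with $|Z-\hat Z|_{\hat Z}\le1/10$. Then $\mathcal B\subset\mathcal W(\gamma/2)$. There is $C$, depending only on $\gamma$, such that for all $Z,Z'\in\mathcal B$,*

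$$|\Delta(Z)|_{\hat Z}\le C\sqrt n,\qquad |\Delta(Z')-\Delta(Z)|_{\hat Z}\le C\sqrt n\,|Z'-Z|_{\hat Z}.$$

**PROOF.** See Appendix A. □

**THEOREM 6.2.** *Fix $\beta\in(0,1)$ and $\gamma$, and let $Z^0\in\mathcal W(\gamma)$. Put*

$$\eta=\min\Big\{\frac1{10C\sqrt n},\ \frac{\beta\gamma}4\Big\},\qquad J=\Big\lceil\log_2\frac{16}{\eta\beta}\Big\rceil.$$

*For each of the three directions, iteration* (6.2) *stays in $\mathcal W(\gamma/2)$. It reduces the duality gap by the factor $e^{-L}$ within $\mathcal O(\sqrt n\,L\log n)$ iterations, each of which solves one system* (6.1)*.*

**PROOF.** Consider a cycle that starts at $\hat Z\in\mathcal W(\gamma)$. By Lemma 6.1, the map $Z\mapsto\hat Z+\eta\Delta(Z)$ sends $\mathcal B$ into itself and has Lipschitz constant at most $1/2$. Let $Z^*$ be its fixed point, and put $\rho^*=\rho(Z^*)$ and $\mu^*=\mu_g(Z^*)$.

Use the coordinates (6.3) at $Z^*$. Since $e_{ii}=1$, the direction at $Z^*$ satisfies

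$$\Delta X_{ii}+\Delta S_{ii}=\frac{\beta\mu^*}{v_i}-v_i.$$

From $\hat Z=Z^*-\eta\Delta(Z^*)$ we get $\mu_g(\hat Z)=(1+\eta(1-\beta))\mu^*$.

If $\lambda=\lambda_{\min}(\hat X\hat S)$, then $\hat X\succeq\lambda\hat S^{-1}$, and so $\hat X_{ii}\ge\lambda(\hat S^{-1})_{ii}\ge\lambda/\hat S_{ii}$. Choose $i$ with $v_i^2=\rho^*\mu^*$. The arithmetic–geometric mean inequality gives

$$\gamma\mu_g(\hat Z)\le\hat X_{ii}\hat S_{ii}\le\rho^*\mu^*\Big(1+\frac\eta2\Big(1-\frac\beta{\rho^*}\Big)\Big)^2.$$

Expanding, and using $\gamma/2\le\rho^*\le1$, we obtain

$$(\rho^*-\gamma)\big(1+\eta(1-\beta)\big)\ge\eta\beta(1-\rho^*)-\frac{\eta^2}{2\gamma}.$$

If $\rho^*\le3/4$, the right-hand side is at least $\eta\beta/8$, so $\rho^*\ge\gamma+\eta\beta/16$. The same conclusion is immediate if $\rho^*>3/4$.

The final point $Z^+$ of the cycle satisfies $|Z^+-Z^*|_{Z^*}\le\theta:=2^{-J}/9$. Hence

$$\rho(Z^+)\ge\rho^*\Big(\frac{1-\theta}{1+\theta}\Big)^2\ge\rho^*-2^{-J}\ge\gamma.$$

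The next cycle therefore starts in $\mathcal W(\gamma)$.

Finally, $Z^+=\hat Z+\eta\Delta(Z)$ for some $Z\in\mathcal B$. Since the gap is affine on the feasible set,

$$\mu_g(Z^+)=\mu_g(\hat Z)-\eta(1-\beta)\mu_g(Z)\le\big(1-0.81\,\eta(1-\beta)\big)\mu_g(\hat Z).$$

So $\mathcal O(\sqrt nL)$ cycles suffice, and each has $J=\mathcal O(\log n)$ iterations. □

## 7. Concluding remarks

The SR steps in the hybrid algorithm of [15] can be replaced by a combination of two successive classical Newton directions, with no loss in the order of the iteration bound. The resulting safeguard needs one stored vector and no additional linear system, and it is inactive while the classical steps are long. We have not tried to optimize the constants, and we make no claim about practical performance. Two questions remain open: whether the factor $\log n$ can be removed, and whether the unrestarted rule (1.2) has the same bound for semidefinite optimization.

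## Appendix A. Proofs

**PROOF OF LEMMA 2.3.** We restart the recurrence at index $j$ with the complex step size $t\alpha$. Define $u_0(t)=z^j$, $G_{-1}(t)=\Delta^{j-1}$ and

$$G_r(t)=\Delta(u_r(t)),\qquad u_{r+1}(t)=u_r(t)+t\alpha\big(2G_r(t)-G_{r-1}(t)\big).$$

Let $|t|\le2$ and $0\le r\le130\ell$. Induction, using Definition 1 at $z^j$ and Lemma 2.1, gives

$$\|u_r(t)/z^j-\mathbf 1\|_\infty\le6\kappa r<1/4.$$

So each $u_r$ is holomorphic near the disc $|t|\le2$ and has real Taylor coefficients. Also $u_r(1)=z^{j+r}$ when $j+r\le K$.

Say that a family of power series in $t$, indexed by $0\le r\le130\ell$, has *property $P_p$* if the following holds. For each $p'\le p$, the coefficient of $t^{p'}$ agrees, for $r\ge p'$, with a polynomial in $r$ of degree at most $p'$.

This property is preserved by sums and products. If $(u_r)$ has it componentwise, then so does $(H(u_r))$ for every $H$ holomorphic near $z^j$. Indeed, $u_r(0)=z^j$, so up to order $p$ we may replace $H$ by its Taylor polynomial at $z^j$.

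We claim that $(u_r)$ has property $P_p$ for all $p<2\ell$. This is clear for $p=0$. If it holds for $p$, then the coefficient of $t^p$ in $G_r$ equals a polynomial $g(r)$ of degree at most $p$ for $r\ge p$. For $r\ge p+1$, the coefficient of $t^{p+1}$ in $u_{r+1}-u_r$ is then $\alpha(2g(r)-g(r-1))$. Summation over $r$ proves $P_{p+1}$.

Now take $H(u)=\alpha\Delta_i(u)/u_i$, which has modulus at most $4\kappa/3$ on $D(z^j)$. Write $H(u_r(t))=\sum_pc_p(r)t^p$. Cauchy's estimate gives $|c_p(r)|\le(4\kappa/3)2^{-p}$. Setting $t=1$, we get

$$\Big|a_{j+r}-\sum_{p<2\ell}c_p(r)\Big|\le\frac83\,\kappa\,4^{-\ell}.$$

For $r\ge2\ell$, the sum is a polynomial in $r$ of degree less than $2\ell$. □

**PROOF OF LEMMA 2.4.** Let $M=64\ell-1$ and $w=\sin^2(\theta/2)$. Consider the filter

$$F(\theta)=\sum_{p=0}^{\ell-1}\binom Mpw^p(1-w)^{M-p}=\sum_{|r|\le M}f_re^{\mathrm ir\theta}.$$

Its coefficients $f_r$ are real. We need three properties.

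First, $0\le F\le1$. Parseval's identity and the Cauchy–Schwarz inequality give

$$1+\sum_r|f_r|\le1+\sqrt{2M+1}\le16\sqrt\ell.$$

Second, $1-F$ is divisible by $w^\ell$, so it vanishes to order $2\ell$ at $\theta=0$. Convolution with $f$ therefore fixes every polynomial of degree less than $2\ell$.

Third,

$$wF=\sum_{p=0}^{\ell-1}\frac{p+1}{M+1}\binom{M+1}{p+1}w^{p+1}(1-w)^{M-p}\le\frac\ell{M+1}=\frac1{64}.$$

It follows that $|1-e^{\mathrm i\theta}|^2F^2=4wF^2\le1/16$.

Extend $a_j,\dots,a_K$ by zeros, and let $(\tilde a_k)$ be the convolution of this sequence with $f$. By the third property and Parseval's identity,

$$\sum_{k\in\mathbb Z}(\tilde a_k-\tilde a_{k-1})^2\le\frac1{16}\sum_{k=j}^Ka_k^2.\tag{A.1}$$

Suppose that $j+66\ell\le k\le K-64\ell$. Lemma 2.3, applied with the starting index $k-66\ell$, provides a polynomial approximation on the whole interval $[k-64\ell,k+64\ell]$. By the first two properties, both $|a_k-\tilde a_k|$ and $|a_{k-1}-\tilde a_{k-1}|$ are at most $48\sqrt\ell\,\kappa4^{-\ell}$. Hence

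$$(a_k-a_{k-1})^2\le2(\tilde a_k-\tilde a_{k-1})^2+18432\,\ell\,16^{-\ell}\kappa^2\le2(\tilde a_k-\tilde a_{k-1})^2+\frac{\kappa^2}{n^3}.$$

Here we used $\ell2^{-\ell}\le5/32$ and $8^{4-\ell}\le n^{-3}$.

At most $130\ell$ other indices lie in $[j+1,K]$, and each contributes at most $4\kappa^2$. Summing and applying (A.1) proves the lemma. □

**PROOF OF LEMMA 5.1.** Write $\mu=\mu_g(z)$ and $\sigma=\sqrt{\gamma\mu/2}$. We begin with a standard bound on the size of the iterate; compare [18, Chapter 6].

Put $\bar x=\nu x^0+(1-\nu)x^*$ and $\bar s=\nu s^0+(1-\nu)s^*$. By (5.2), $(x-\bar x)^T(s-\bar s)=0$. Complementarity gives $x^*+s^*\le\omega\mathbf 1$, and hence $\bar x^T\bar s\le\nu n\omega^2$. Therefore

$$\nu\omega\,\mathbf 1^T(x+s)\le x^T\bar s+s^T\bar x=n\mu+\bar x^T\bar s\le3n\mu=\frac{6n\sigma^2}{\gamma}.\tag{A.2}$$

Let $z'\in D(z)$, $u=x^0-x^*$ and $v=s^0-s^*$, so that $0\le u,v\le\omega\mathbf 1$. System (5.3) has the same matrix as the system in Lemma 3.1, so $\Delta$ has no pole in $D(z)$. The vectors $h_x=\Delta x(z')+\nu'u$ and $h_s=\Delta s(z')+\nu'v$ solve the system of that lemma with

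$$g=\beta\mu_g(z')\mathbf 1-x's'+\nu'(s'u+x'v).$$

Estimate (3.1) did not use feasibility. Together with (A.2) and Lemma 3.1, it gives

$$\|\sqrt{s/x}\,h_x\|\le\frac85\cdot\frac{25}{16}\cdot\frac{(3\sqrt n+6n)\sigma}{\gamma}\le\frac{22.5\,n\sigma}{\gamma}.$$

Moreover,

$$\|\sqrt{s/x}\,\nu'u\|\le\frac54\cdot\frac{\nu\omega\,\mathbf 1^Ts}{\sigma}\le\frac{7.5\,n\sigma}{\gamma}.$$

Thus $\|\sqrt{s/x}\,\Delta x(z')\|\le\Lambda\sigma$. In the same way, $\|\sqrt{x/s}\,\Delta s(z')\|\le\Lambda\sigma$. Both assertions now follow from $\sqrt{x_is_i}\ge\sigma$, $|\Delta\nu(z')/\nu|\le5/4$ and $\sigma^2\le\mu/4$. □

**PROOF OF LEMMA 6.1.** Implied constants depend only on $\gamma$. Both $\lambda_{\min}(XS)$ and $\operatorname{tr}(XS)$ are monotone in each argument. So $\rho(Z)\ge(9/11)^2\gamma\ge\gamma/2$ on $\mathcal B$. The norms $|\cdot|_Z$ and $|\cdot|_{\hat Z}$ differ by bounded factors, so it suffices to prove the estimates in $|\cdot|_Z$.

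Use the coordinates (6.3) at $Z$. Write $\mathcal E=\mathcal E_Z$, $\mu=\mu_g(Z)$ and $\|H\|_*^2=\sum_{ij}H_{ij}^2/e_{ij}$. For all three directions,

$$\frac{\gamma\mu}2\le\frac{2v_i^2v_j^2}{v_i^2+v_j^2}\le v_iv_j\,e_{ij}^{\pm1}\le\frac{v_i^2+v_j^2}2.\tag{A.3}$$

If $U\in\mathcal L$ and $T\in\mathcal L^\perp$, then orthogonality and the lower bound in (A.3) give

$$\|U+\mathcal ET\|_*^2=\|U\|_*^2+\|\mathcal ET\|_*^2\ge\frac{\gamma\mu}2\,|(U,T)|_Z^2.\tag{A.4}$$

For symmetric $B$, the upper bound in (A.3) gives

$$\|V^{1/2}BV^{1/2}\|_*^2\le n\mu\|B\|^2,\qquad \|\mu V^{-1/2}BV^{-1/2}\|_*^2\le\frac{2n\mu}{\gamma}\|B\|^2.\tag{A.5}$$

Let $R(Z)$ denote the right-hand side of (6.1). Taking $B=I$ in (A.5) shows that $\|R(Z)\|_*=\mathcal O(\sqrt{n\mu})$. Then (A.4) proves the first estimate. It also shows that $\operatorname{tr}(\Delta S\,\mathcal E\Delta S)=\mathcal O(n\mu)$.

Now let $\delta=|Z'-Z|_Z\le2/9$, and mark the quantities at $Z'$ by primes. As a quadratic form, $\mathcal E'$ lies between $(1-\mathcal O(\delta))\mathcal E$ and $(1+\mathcal O(\delta))\mathcal E$. For the HKM directions this holds because $\operatorname{tr}(HPHQ)$ is monotone in $P,Q\succeq0$. For the Nesterov–Todd direction we also use that $W$ is the geometric mean of $X$ and $S^{-1}$, which is monotone and homogeneous.

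Combining this comparison with the preceding bound on $\operatorname{tr}(\Delta S\,\mathcal E\Delta S)$, applied at $Z'$, we get

$$\|(\mathcal E'-\mathcal E)\Delta S'\|_*=\mathcal O(\delta\sqrt{n\mu}).$$

The matrices $X'-X$ and $\mu'(S')^{-1}-\mu S^{-1}$ have the two forms in (A.5) with $\|B\|=\mathcal O(\delta)$. So $\|R(Z')-R(Z)\|_*=\mathcal O(\delta\sqrt{n\mu})$. Finally,

$$(\Delta X'-\Delta X)+\mathcal E(\Delta S'-\Delta S)=R(Z')-R(Z)-(\mathcal E'-\mathcal E)\Delta S',$$

and (A.4) gives the second estimate. □

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP", *SIAM J. Optim.* **16** (2005) 400–417.

[2] C. Daskalakis, M. Fishelson and N. Golowich, "Near-optimal no-regret learning in general games", *Adv. Neural Inf. Process. Syst.* **34** (2021).

[3] N. Doikov, "Primal acceleration of Newton's method", Preprint, 2026, arXiv:2608.21359.

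[4] O. Herrmann, "On the approximation problem in nonrecursive digital filter design", *IEEE Trans. Circuit Theory* **18** (1971) 411–413.

[5] P.-F. Hung and Y. Ye, "An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods", *SIAM J. Optim.* **6** (1996) 570–586.

[6] N. K. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* **4** (1984) 373–395.

[7] M. Kojima, S. Mizuno and A. Yoshise, "A primal-dual interior point algorithm for linear programming", in: *Progress in mathematical programming: interior point and related methods* (ed. N. Megiddo), (Springer, New York, 1989) 29–47.

[8] Y. Li and T. Terlaky, "A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\mathrm{Tr}(X^0S^0)/\epsilon))$ iteration complexity", *SIAM J. Optim.* **20** (2010) 2853–2875.

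[9] S. Mizuno, "Polynomiality of infeasible-interior-point algorithms for linear programming", *Math. Program.* **67** (1994) 109–119.

[10] R. D. C. Monteiro, I. Adler and M. G. C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension", *Math. Oper. Res.* **15** (1990) 191–214.

[11] R. D. C. Monteiro and Y. Zhang, "A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming", *Math. Program.* **81** (1998) 281–299.

[12] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM J. Optim.* **15** (2004) 229–251.

[13] J. Peng, C. Roos and T. Terlaky, *Self-regularity: a new paradigm for primal-dual interior-point algorithms* (Princeton University Press, Princeton, NJ, 2002).

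[14] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points", *Math. Notes* **28** (1980) 845–848.

[15] M. Salahi, "A self-regular Newton based algorithm for linear optimization", *ANZIAM J.* **51** (2009) 286–301.

[16] M. Salahi, M. R. Peyghami and T. Terlaky, "New complexity analysis of IIPMs for linear optimization based on a specific self-regular function", *European J. Oper. Res.* **186** (2008) 466–485.

[17] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior point methods for linear optimization*, 2nd edn (Springer, New York, 2006).

[18] S. J. Wright, *Primal-dual interior-point methods* (SIAM, Philadelphia, PA, 1997).

[19] Y. Zhang, "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem", *SIAM J. Optim.* **4** (1994) 208–227.
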